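\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\BB{\mathbb B}
\def\ZZ{\mathbb Z}
\def\KK{\mathbb K}
\def\bx{\mathbf{x}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bt{\mathbf{t}}
\def\bw{\mathbf{w}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cT{\mathcal{T}}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Variable Elimination in a Prescribed Order:\\ A Trichotomy for Alternating\\ Binary Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable elimination solves a binary polynomial optimization problem efficiently when the hypergraph of its monomials has a good elimination order. Boros recently observed that for union bounded and for circular interval hypergraphs every order is good. We ask which hypergraphs have this property, and what can be done without it when the order is prescribed. The order is prescribed in the alternating problem, in which a maximizer and a minimizer set the variables one after the other.

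We answer both questions for all minor closed classes of hypergraphs, with no bound on the degree. If the class misses a star, then every order is good, and the alternating problem is solvable in strongly polynomial time. Otherwise the problem is PSPACE-complete. It is strongly PSPACE-complete if the class contains one of six explicit families, and it is solvable in pseudo-polynomial time if the class contains none of them.
\end{abstract}

\section{Introduction}

In binary polynomial optimization (BPO) one decision maker sets all variables of a polynomial so as to maximize it. We study the version in which the variables are set in a given order by two opposing players.

Let $\BB=\{0,1\}$ and $V=[n]=\{1,\dots,n\}$. Constant and linear terms will always be allowed, so by a \emph{hypergraph} $\cH\subseteq 2^V$ we mean a family of sets of size at least two. Adding the empty set and all singletons to $\cH$ gives the family $\cH^+$. A \emph{polynomial on $\cH$} is an expression
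\[
f(\bx)~=~\sum_{H\in\cH^+}c_H\prod_{v\in H}x_v
\]
with integer coefficients, some of which may be zero. We put $m=|\cH^+|$ and $W=1+\sum_H|c_H|$, and we identify a monomial with its set of indices. The \emph{alternating BPO problem} (ABPO) asks for
\begin{equation}\label{e-ABPO}
\val(f)~=~\opt_{x_1\in\BB}~\opt_{x_2\in\BB}~\cdots~\opt_{x_n\in\BB}~f(\bx),
\end{equation}
where the input specifies for each variable whether $\opt$ stands for $\max$ or for $\min$. This is the value of a game between Max (she) and Min (he). The decision version asks if $\val(f)\le 0$. It belongs to PSPACE, since the game tree can be searched depth first. We call it \emph{strongly} PSPACE-complete if it is PSPACE-complete with coefficients written in unary.

The basic algorithm of pseudo-Boolean optimization \cite{HR} eliminates variables one at a time. With a well chosen order it solves BPO in polynomial time for bounded tree-width \cite{CHJ} and for $\beta$-acyclic hypergraphs \cite{DD}; see \cite{CDD} for further tractable classes. Boros \cite{Boros} described the \emph{projection} $f^Y$, obtained by maximizing $f$ over the variables outside $Y$, in terms of a union closure, and derived many tractable cases from this description. For two of them, the union bounded and the circular interval hypergraphs, he noted that the order of elimination is immaterial. For BPO this is only a convenience. In \eqref{e-ABPO}, however, $\min$ and $\max$ do not commute, and $x_n$ must in general be eliminated first. This suggests two questions. \emph{For which hypergraphs is every elimination order efficient? When some order is not, can another method solve ABPO?}

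To our knowledge these questions have not been considered. The closest work concerns quantified Boolean formulas. These remain PSPACE-complete for bounded path-width \cite{AO}, while they are tractable for bounded vertex cover number \cite{LM} and for bounded feedback edge number \cite{FGHSO}. The last paper also shows that a single long clause can make quantified 2-CNF formulas hard. Other results use widths that depend on the quantifier prefix \cite{ANR,CD,GG}. Quantified subset sum is PSPACE-complete \cite{Travers}, and constraints on the elimination order are known to make probabilistic inference hard on polytrees \cite{PD}. These results do not locate the boundary for ABPO, where monomials of high degree can be harmless and the size of the coefficients matters.

\subsection{Our Contributions}

A \emph{minor} of a hypergraph is obtained by a sequence of the following operations: deleting a hyperedge; deleting a vertex from $V$ and from all hyperedges; and \emph{contracting} a hyperedge, that is, identifying all of its vertices. Repeated sets and sets of size less than two are dropped. For graphs this is the usual notion. It suits our problem because every polynomial on a minor of $\cH$ is a projection of a polynomial on $\cH$ (Lemma~\ref{l-projection}).

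We need the following hypergraphs of \emph{order} $k\ge2$. Here $i$ runs over $[k]$, and $A=\{a_1,\dots,a_k\}$.
\begin{center}
\begin{tabular}{ll}
\emph{star} & $\{r,z_i\}$\\ \hline
\emph{subdivided star} & $\{r,a_i\}$ and $\{a_i,z_i\}$\\
\emph{sunflower} & $\{r,a_i,z_i\}$\\
\emph{staircase} & $\{a_1,\dots,a_i,z_i\}$\\
\emph{comb} & $\{a_i,z_i\}$, and $\{a_i,a_{i+1}\}$ for $i<k$\\
\emph{brush} & $A$ and $\{a_i,z_i\}$\\
\emph{crown} & $(A\setminus\{a_i\})\cup\{z_i\}$
\end{tabular}
\end{center}
We call the six families below the line the \emph{hard families}.

\begin{theorem}\label{t-main}
Let $\KK$ be a class of hypergraphs closed under isomorphism and minors.
\begin{itemize}
\item[(a)] If some star is not in $\KK$, then variable elimination solves ABPO on $\KK$ in strongly polynomial time.
\item[(b)] If $\KK$ contains all stars but misses a member of each hard family, then ABPO on $\KK$ is PSPACE-complete, and is solvable in time polynomial in $n$, $m$ and $W$.
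\item[(c)] If $\KK$ contains an entire hard family, then ABPO on $\KK$ is strongly PSPACE-complete.
\end{itemize}
\end{theorem}

We also show that the classes in (a) are exactly the minor closed classes on which every elimination order is efficient (Theorem~\ref{t-every-order}). Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no algorithm solves ABPO in polynomial time on a minor closed class on which the elimination step of \cite{Boros} fails to do so.

Part (a) follows from that step and a counting argument, and the hardness of stars is a form of the known hardness of quantified subset sum. The main work is the boundary between (b) and (c). It consists of a Ramsey-type theorem that produces the six families (Theorem~\ref{t-ramsey}), an algorithm for the hypergraphs that avoid them (Theorem~\ref{t-pseudo}), and a reduction for each family (Section~\ref{s-hard}).

\section{Spiders of hypergraphs}

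A set $C\subseteq V$ is \emph{connected} if it is a singleton, or the union of a nonempty family of hyperedges whose intersection graph is connected. The union of two intersecting connected sets is connected, and a connected set can be contracted to one vertex. Let $K(\cH)$ be the largest number of connected sets that contain a common vertex.

\begin{definition}
A \emph{spider} consists of a connected set $C$ (the \emph{center}), a set $Z=\{z_1,\dots,z_k\}$ of $k$ vertices outside $C$ (the \emph{feet}), and hyperedges $H_1,\dots,H_k$ (the \emph{legs}), such that $H_i\cap C\ne\emptyset$ and $H_i\cap Z=\{z_i\}$ for all $i$. It is \emph{proper} if the sets $H_i\setminus\{z_i\}$ are pairwise distinct. We denote by $\sigma(\cH)$ and $\rho(\cH)$ the maximum number of legs of a spider and of a proper spider, respectively.
\end{definition}

\subsection{Spiders, stars and projections}

\begin{lemma}\label{l-star}
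For $k\ge2$, the star of order $k$ is a minor of $\cH$ if and only if $\sigma(\cH)\ge k$.
\end{lemma}

\begin{proof}
Given a spider, contract its center and delete everything but the center, the feet and the legs. For the converse it is enough to lift a spider through one minor operation. We replace the legs and the hyperedges inside the center by preimages. If the operation contracted $E$ to a vertex of the center, then we put $E$ in the center. If it contracted $E$ to the foot $z_i$, then any vertex of $E$ in the $i$th leg serves as the new foot.
\end{proof}

\begin{lemma}\label{l-count}
We have $2^{\sigma(\cH)}\le K(\cH)\le n^{\sigma(\cH)}$.
\end{lemma}

\begin{proof}
Adding different sets of legs to the center of a spider gives different connected sets, which proves the first inequality.

Let $C$ be a connected set containing $v$. Choose a minimal set $Z\subseteq V\setminus C$ that meets every hyperedge $H$ with $H\cap C\neq\emptyset$ and $H\not\subseteq C$. By minimality, each $z\in Z$ has such a hyperedge with $H\cap Z=\{z\}$. These form a spider, so $|Z|\le\sigma(\cH)$. Moreover, $C$ is the largest connected set that contains $v$ and avoids $Z$, so $v$ and $Z$ determine $C$. There are at most $\sum_{i\le\sigma(\cH)}\binom{n-1}{i}\le n^{\sigma(\cH)}$ choices for $Z$.
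\end{proof}

\begin{lemma}\label{l-projection}
Up to the names of its variables, every polynomial $g$ on a minor of $\cH$ is a projection of a polynomial on $\cH$.
\end{lemma}

\begin{proof}
Projections compose, so we may consider a single operation. Replace each monomial of $g$ by a preimage in $\cH^+$, and let $M$ be twice the sum of the absolute values of the coefficients. If a hyperedge was deleted, we are done. If a vertex $v$ was deleted, add $M(x_v-1)$ and maximize over $x_v$. If $E$ was contracted, add $M\big(|E|\prod_{v\in E}x_v-\sum_{v\in E}x_v\big)$. This term is zero if the variables of $E$ are equal and at most $-M$ otherwise. Now maximize over all variables of $E$ but one.
\end{proof}

\subsection{Unavoidable minors of proper spiders}

We use the following result of Ding, Oporowski, Oxley and Vertigan; see also \cite{BB}.

\begin{theorem}[\cite{DOOV}]\label{t-DOOV}
For every $k$ there is a $d$ with the following property. Among any $d$ distinct finite sets there are sets $G_1,\dots,G_k$ and elements $a_1,\dots,a_k$ such that the relation $a_j\in G_i$ coincides on $[k]\times[k]$ with one of the relations $j=i$, $j\ne i$, or $j\le i$. \qed
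\end{theorem}

We also use the elementary fact that
\begin{equation}\label{e-indep}
\parbox{0.82\textwidth}{a digraph on $N$ nodes with all out-degrees less than $d$ has an independent set of size at least $N/(2d)$.}
\end{equation}
The case distinction in the next proof is in the spirit of the star--comb lemma for graphs and of its induced versions, see e.g.\ \cite{AACHS}.

\begin{theorem}\label{t-ramsey}
For every $k\ge2$ there is a constant $\rho_k$ such that every hypergraph with $\rho(\cH)>\rho_k$ has the member of order $k$ of some hard family as a minor.
\end{theorem}

\begin{proof}
Suppose that $\cH$ has none of these six minors, and take a proper spider with a number of legs that is sufficiently large in terms of $k$. Let $d$ be as in Theorem~\ref{t-DOOV}.

No vertex $r$ lies in $d$ legs. Otherwise we apply Theorem~\ref{t-DOOV} to the distinct sets $H_i\setminus\{z_i,r\}$ of these legs, and keep only the $k$ selected legs, their feet, the elements $a_j$, and, for the first relation, the vertex $r$. The three relations give a sunflower, a crown and a staircase, respectively.

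Choose $a_i\in H_i\cap C$ for each leg, and apply \eqref{e-indep} to the digraph with arcs $(i,j)$ for $j\neq i$, $a_i\in H_j$. After discarding legs we still have a large spider, in which $a_i\in H_j$ holds only for $j=i$. We call $a_i$ the \emph{anchor} of $H_i$. In every minor considered below, each retained leg contains its own anchor and foot, and no anchor or foot of another retained leg. In such a minor
\begin{equation}\label{e-local}
\parbox{0.82\textwidth}{a connected set $D$ that contains no foot meets fewer than $k$ legs whose anchors are outside $D$.}
\end{equation}
Indeed, otherwise contracting $D$ and keeping only $k$ such anchors and their feet produces a sunflower.

Delete all vertices outside $C\cup Z$, and all hyperedges except the legs and those that were contained in $C$. As long as a hyperedge inside the center contains no anchor, contract it. Let $\Gamma$ be the bipartite incidence graph of the resulting center and the hyperedges inside it. This graph is connected. Fix a vertex $v_0$ of the center, and define the \emph{level} of a node of $\Gamma$ as its distance from $v_0$. Put $h=2k^2$.

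\smallskip
\emph{Case 1: some node has level greater than $4h$.} A shortest path to it contains hyperedges $E_1,\dots,E_{2h-1}$ such that $E_i\cap E_j\ne\emptyset$ exactly when $|i-j|\le1$. The sets $D_j=E_{2j-1}$, $j\in[h]$, are pairwise disjoint, and each contains an anchor. Retain one leg for each, renumbered so that $a_j\in D_j$, and delete all vertices of the center outside $\bigcup_jD_j$. Now $E_{2j}$ lies in $D_j\cup D_{j+1}$ and meets both sets. Hence every union of consecutive sets $D_j$ is connected.

Let $I_i\subseteq[h]$ be the smallest interval containing all $j$ with $H_i\cap D_j\ne\emptyset$. If $j\in I_i$ and $i>j$, then $H_i$ meets $D_1\cup\dots\cup D_j$, and its anchor is outside this set. By \eqref{e-local} there are fewer than $k$ such $i$ for a given $j$, and the same holds for $i<j$. So every point lies in fewer than $2k$ of the intervals. They can therefore be colored with $2k$ colors so that intersecting intervals get different colors, and some $k$ of them are pairwise disjoint. Retain the corresponding legs, partition $[h]$ into $k$ intervals containing one of these $I_i$ each, and contract the union of the sets $D_j$ in each part. This gives a comb, a contradiction.

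\smallskip
\emph{Case 2: all levels are at most $4h$.} Put $q=2k^2+k$. Since the spider is large, some level contains at least $q(2q)^{4h}$ anchors. We grow paths of $\Gamma$ from these anchors towards $v_0$, one level at a time. We keep the paths pairwise disjoint, with no edge of $\Gamma$ between two of them. This holds at the start, since $\Gamma$ is bipartite.

If a node $u$ on the next level is adjacent to the current ends of $q$ paths, then we retain these $q$ paths and stop. Otherwise we choose for each path a neighbor of its end on the next level. Each chosen node is adjacent to fewer than $q$ ends. By \eqref{e-indep} we can retain at least a fraction $1/(2q)$ of the paths so that no chosen node is adjacent to the end of another retained path, and we extend these paths. At least $q$ paths survive all rounds, so we stop at the latest with $u=v_0$.

Retain the $q$ legs whose anchors start these paths, and delete all vertices and hyperedges of the center except $u$ and those on the paths. The hyperedges on the paths become pairs, so the set $D_i$ of vertices on the $i$th path is connected. If $u$ is a hyperedge, then it consists of one vertex from each $D_i$. If $u$ is a vertex, then a pair joins it to each $D_i$; in this case we discard the legs that contain $u$, of which there are fewer than $k$ by \eqref{e-local}. At least $2k^2$ legs remain, and each $D_i$ meets fewer than $k$ legs other than $H_i$. By \eqref{e-indep} there are $k$ indices such that $D_i\cap H_j=\emptyset$ for any two distinct ones. Contract these $k$ sets $D_i$, and delete the other sets and legs. We obtain a brush if $u$ is a hyperedge and a subdivided star if $u$ is a vertex, again a contradiction.
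\end{proof}

\subsection{Algorithmic Consequences}

Let us recall the elimination step of \cite[Theorem 4]{Boros} for one variable. Write the current polynomial as $g_0+x_vg_1$, where $g_0$ and $g_1$ do not depend on $x_v$. Let $\cT$ be the set of monomials of $g_1$, and let $\cT^u$ be its \emph{union closure}, the family of unions of its subfamilies. Eliminating $x_v$ gives $g_0+g_2$, where $g_2=\opt\{0,g_1\}$. Writing $\chi(U)$ for the characteristic vector of $U$, we have
\begin{equation}\label{e-step}
g_2(\bx)=\sum_{U\in\cT^u}d_U\prod_{j\in U}x_j,
\qquad
d_U=g_2(\chi(U))-\sum_{U'\in\cT^u,~U'\subsetneq U}d_{U'}.
\end{equation}
Indeed, both sides of the first equation depend only on the largest member of $\cT^u$ on which $\bx$ is identically $1$, and they agree at the vectors $\chi(U)$. This argument applies to $\min$ as well as to $\max$.

\begin{theorem}\label{t-every-order}
For every polynomial on $\cH$, every elimination order and every choice of the operators, all steps satisfy $|\cT^u|\le K(\cH)\le n^{\sigma(\cH)}$. Consequently, ABPO is solvable with a number of arithmetic operations polynomial in $n$ and $K(\cH)$, on numbers of $O(n+\log W)$ bits. Conversely, if $\sigma(\cH)\ge 2$, then some polynomial on $\cH$ has a projection with $2^{\sigma(\cH)}$ monomials.
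\end{theorem}

\begin{proof}
We claim that after a set $X$ has been eliminated, every nonconstant monomial has the form $C\setminus X$ for a connected set $C$ of $\cH$. This is clear for $X=\emptyset$. If $x_v$ is eliminated next, then the monomials containing $v$ come from connected sets containing $v$, and unions of such sets are connected. So every member of $\cT^u$ equals $C\setminus(X\cup\{v\})$ for a connected set $C\ni v$; for the empty set take $C=\{v\}$. This gives $|\cT^u|\le K(\cH)$, and by \eqref{e-step} it proves the claim.

In particular there are never more than $nK(\cH)+1$ monomials, and \eqref{e-step} can be evaluated within the stated bound. All intermediate objective functions take values in $[-W,W]$, so their coefficients are at most $2^nW$ in absolute value.

For the converse, maximizing $r(1-z_1-\dots-z_k)$ over $r$ gives $\prod_{i}(1-z_i)$, which has $2^k$ monomials. Now apply Lemmas~\ref{l-star} and~\ref{l-projection}.
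\end{proof}

When $\sigma(\cH)$ is large the projections may thus be too long to write down. We then process the variables in the order of play, splitting into components and storing solved subproblems as in \cite{BDP}. What has to be shown is that few subproblems occur.

Let $0\le i<n$, $X=V\setminus[i]$ and $Z\subseteq[i]$. Setting the variables of $Z$ to $0$ and those of $[i]\setminus Z$ to $1$ leaves a polynomial $f_{i,Z}$ in which the monomial $A\subseteq X$ has coefficient
\begin{equation}\label{e-residual}
\sum\big\{c_H \mid H\in\cH^+,~H\cap X=A,~H\cap Z=\emptyset\big\}.
\end{equation}
The nonlinear monomials with nonzero coefficients split $X$ into connected components. A component $D$, together with the nonconstant terms of $f_{i,Z}$ in the variables of $D$, is called a \emph{piece} of $f$.

\begin{lemma}\label{l-pieces}
Let $\rho=\rho(\cH)$. Over all choices of $i$ and $Z$, there are at most $n^{\rho+2}(2mW)^{\rho^2}$ different pieces.
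\end{lemma}

\begin{proof}
Fix $i$, $Z$ and a component $D$. We call $H\cap X$ the \emph{trace} of $H$. There is a connected set $C\supseteq D$ of $\cH$ that avoids $Z$. If $|D|=1$, take $C=D$. Otherwise each nonlinear monomial of the piece is the trace of a hyperedge that avoids $Z$, and we take the union of these hyperedges.

Let $\cE_0$ be the family of hyperedges that meet both $D$ and $Z$, and let $Z_{-1}=Z$. For $j=0,\dots,\rho$ do the following. Choose a minimal set $Z_j\subseteq Z_{j-1}$ that meets all members of $\cE_j$. For each $z\in Z_j$ choose $H_{j,z}\in\cE_j$ with $H_{j,z}\cap Z_j=\{z\}$. Let $\cA_j$ be the set of traces of these hyperedges, and let $\cE_{j+1}$ consist of the members of $\cE_j$ whose trace is not in $\cA_j$.

For fixed $j$, hyperedges $H_{j,z}$ with distinct traces form a proper spider with center $C$. Hence $|\cA_j|\le\rho$. We also have $|Z_\rho|\le\rho$. Indeed, suppose that $z_0,\dots,z_\rho\in Z_\rho$ are distinct. The hyperedges $H_{j,z_j}$, $j=0,\dots,\rho$, have distinct traces, because the families $\cA_j$ are pairwise disjoint. They satisfy $H_{j,z_j}\cap Z_\rho=\{z_j\}$, because $Z_\rho\subseteq Z_j$. So they form a proper spider with $\rho+1$ legs, which is impossible.

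Let $\cA=\cA_0\cup\dots\cup\cA_{\rho-1}$, so that $|\cA|\le\rho^2$. A member of $\cH^+$ that meets $D$ and whose trace is not in $\cA$ meets $Z$ if and only if it meets $Z_\rho$. Take $f_{i,Z_\rho}$, and overwrite the coefficients of the monomials in $\cA$ by their values in $f_{i,Z}$. By \eqref{e-residual} the result agrees with $f_{i,Z}$ on all monomials that meet $D$. Hence it also has $D$ as a component, with the same terms.

The piece is therefore determined by $i$, one vertex of $D$, the set $Z_\rho$, and at most $\rho^2$ pairs consisting of a trace and a coefficient. There are at most $n$, $n$, $n^\rho$ and $(2mW)^{\rho^2}$ choices for these.
\end{proof}

\noindent\textsc{Procedure Value}

\noindent\hspace*{0.6cm}\textbf{Input}: a piece $g$ with variable set $D$.

\noindent\hspace*{0.6cm}\textbf{Step 1}: If the value of this piece is stored, return it.

\noindent\hspace*{0.6cm}\textbf{Step 2}: Let $v=\min D$. For $\epsilon=0,1$ substitute $x_v=\epsilon$, split the result into\\
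\hspace*{2cm}a constant and pieces, and let $\nu_\epsilon$ be the sum of the constant and\\
\hspace*{2cm}the recursively computed values of the pieces.

\noindent\hspace*{0.6cm}\textbf{Step 3}: Store and return $\opt\{\nu_0,\nu_1\}$, using the operator of $x_v$.

\begin{theorem}\label{t-pseudo}
ABPO is solvable in $(2nmW)^{O(1+\rho(\cH)^2)}$ time.
\end{theorem}

\begin{proof}
If two polynomials have no common variable, then the value of their sum is the sum of their values, as we see by eliminating the variables from the last one. So the procedure is correct, and $\val(f)$ is obtained by applying it to the pieces of $f_{0,\emptyset}$. If $g$ is a piece of $f_{i,Z}$, then the variables with indices $i+1,\dots,v-1$ lie outside $D$, and fixing them does not affect $g$. Thus Step 2 produces pieces of $f_{v,Z\cup\{v\}}$ and of $f_{v,Z}$. The bound follows by Lemma~\ref{l-pieces}.
\end{proof}

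\section{Hard instances}\label{s-hard}

All reductions start from a quantified 3-CNF formula, whose evaluation is PSPACE-complete \cite{SM}. Min owns the existential variables, and we may assume that there are variables of both kinds. In this section a variable and its vertex have the same name.

\subsection{Stars}

The first reduction is the usual one for subset sum, cf.\ \cite{Travers}.

\begin{lemma}\label{l-star-hard}
ABPO is PSPACE-hard on stars. It is NP-hard on stars even if all variables but the last one belong to Min.
\end{lemma}

\begin{proof}
The number $N_j$ of true literals in the $j$th clause is an affine function of the variables. After the variables of the formula, Min sets $t_j$ and $t'_j$ for all $j$, and then Max sets $r$. The payoff is $(2r-1)\sum_j4^j(N_j-1-t_j-t'_j)$, so Max obtains the absolute value of the sum. Each bracket lies in $[-3,2]$, and hence the sum vanishes only if all brackets do. Min can achieve this exactly when all clauses are satisfied. So the value is $0$ if the formula is true, and positive otherwise. For the second claim, use formulas without universal variables.
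\end{proof}

With small coefficients, a star can still evaluate an arbitrary function of one small integer.

\begin{lemma}\label{l-table}
Let $g:\{0,\dots,R\}\to\ZZ$ and $M=2\sum_j|g(j)|$. For $\bt\in\BB^{\{0,\dots,R\}}$ put
\[
\eta(s,\bt)~=~R+1+s-\sum_{j=0}^R(R+1+j)\,t_j.
\]
Then $\min_{\bt}\big(\sum_jg(j)t_j+M|\eta(s,\bt)|\big)=g(s)$ for all $s\in\{0,\dots,R\}$.
\end{lemma}

\begin{proof}
Any two of the weights $R+1+j$ add up to more than $R+1+s$. So $\eta(s,\bt)=0$ exactly when $t_s$ is the only nonzero component of $\bt$, and then the expression equals $g(s)$. Otherwise it is at least $M-\sum_j|g(j)|\ge g(s)$.
\end{proof}

\subsection{Reading games}

Addressing a clause and a literal by logarithmically many variables is a familiar device for quantified formulas, see \cite{AO,FGHSO}. We need a version in which the earlier moves are consulted only once.

\begin{definition}
In a \emph{reading game} the variables $b_1,\dots,b_N,w_1,\dots,w_d$ are set in this order, each by a specified player. The payoff is
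\[
L(\bb)+e_{\bw}+u_{k(\bw)}(\bb),
\]
where $L$ is affine with integer coefficients, and the numbers $e_\omega\in\ZZ$ and $k(\omega)\in[N]$ are listed for all $\omega\in\BB^d$. The functions $u_k$ are given by integers $c_1,\dots,c_N$. In a game of \emph{type I} we have $c_k\ge0$ and $u_k(\bb)=c_kb_k$. In a game of \emph{type II} we have $u_k(\bb)=\sum_{i\le k}c_ib_i$. All numbers are written in unary.
\end{definition}

\begin{lemma}\label{l-reading}
For either type, it is PSPACE-hard to decide if the value of a reading game is at most $0$.
\end{lemma}

\begin{proof}
It is enough to construct a game on $\bb$ alone with payoff $L+\Phi$, where $\Phi$ is an expression of polynomial size and bounded depth, built from terms $e+u_k(\bb)$ by minima and maxima with any number of arguments. Indeed, by repeating arguments we can turn $\Phi$ into a complete binary tree of polynomial size with the same operation throughout each level, and we use one variable $w_i$ per level. Constant terms may be used too, since an additional first variable with coefficient $0$ gives $u_1=0$ in both types.

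For integers $e<e'$ write $[e,e';u]=\max\{e,\min\{e',e+u\}\}$. This always lies between $e$ and $e'$. It equals $e$ for $u=0$, and $e'$ for $u\ge e'-e$. Let the formula have $p$ variables, and put $P=2p+1$ and $Q=2P^2$.

\smallskip
\emph{Type I.} Replace each variable $y$ of the formula by a pair $b_y,b_{\bar y}$ of consecutive variables of the same player. For a literal $\lambda$ we interpret $b_\lambda=1$ as ``$\lambda$ is false'', and we put $u_\lambda=Qb_\lambda$. Define
\begin{align*}
\alpha&=\max_{y\text{ existential}}~\min_{\lambda\in\{y,\bar y\}}[-P,P;u_\lambda],&
\beta&=\min_{y\text{ universal}}~\max_{\lambda\in\{y,\bar y\}}[-P,P;u_\lambda],\\
\gamma&=\max_{S\text{ a clause}}~\min_{\lambda\in S}\,[0,1;u_\lambda],&
\Phi&=\max\{\alpha,\min\{\beta,\gamma\}\},
\end{align*}
and $L=2p-2\sum_\lambda b_\lambda$. Note that $|L|\le2p$. Call a pair \emph{legal} if its two values differ.

If the formula is true, Min plays legal pairs according to a winning strategy, regarding $y$ as true when $b_y=0$. Then $\alpha=-P$. If Max plays some pair $(0,0)$, then $\Phi=-P$ and the payoff is negative. If she does not, but plays some pair $(1,1)$, then $L\le-2$ and $\Phi\le1$. If all her pairs are legal, then $L=\Phi=0$. So the value is at most $0$.

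If the formula is false, Max plays legal pairs according to a winning strategy. Then $\beta=P$. If Min plays some pair $(1,1)$, then $\Phi=P$. If he does not, but plays some pair $(0,0)$, then $L\ge2$ and $\Phi\ge0$. If all his pairs are legal, then $L=0$ and $\Phi=1$. So the value is at least $1$.

\smallskip
\emph{Type II.} Number the literals $1,\dots,2p$ in the order of play. Right after $b_\lambda$ insert a variable $b'_\lambda$ of Min, and give these two variables the coefficients $Q$ and $-Q$. With $\Delta_\lambda=\sum_{i\le\lambda}(b_i-b'_i)$, the available functions $u_k$ are $Q(\Delta_{\lambda-1}+b_\lambda)$ and $Q\Delta_\lambda$. Let $\Phi'$ arise from $\Phi$ by using the former in place of $u_\lambda$, so that $\Phi'\ge-P$. Take the payoff
\[
L-2P\sum_\lambda\Delta_\lambda+\max\Big\{\Phi',~\max_\lambda\,(Q\Delta_\lambda-P)\Big\}.
\]
If Min always copies, $b'_\lambda=b_\lambda$, then this is the payoff of the previous game. Otherwise it is at least $1$. Indeed, if all $\Delta_\lambda\le0$ and one is negative, then it is at least $-2p+2P-P=1$. If $\delta=\max_\lambda\Delta_\lambda\ge1$, then it is at least $-2p-4pP\delta+Q\delta-P=2P\delta-2p-P\ge1$. So the same strategies show that the value is at most $0$ exactly when the formula is true.
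\end{proof}

In the next two subsections we convert a reading game, in polynomial time, into an ABPO instance with the same value and polynomially bounded coefficients. The instance always starts with the variables $\bb$ and $\bw$. We put $q=2^d$, and encode $\omega\in\BB^d$ by
\[
\langle\omega\rangle~=~q+\sum_{i=1}^d2^{i-1}\omega_i~\in~\{q,\dots,2q-1\}.
\]

\subsection{Subdivided stars and sunflowers}

\begin{theorem}\label{t-hard-1}
ABPO is strongly PSPACE-hard on the minors of subdivided stars, and on the minors of sunflowers.
\end{theorem}

\begin{proof}
Take a reading game of type I. After $\bb$ and $\bw$, Min sets $a_1,\dots,a_N$ and $\bt$, and then Max sets $r$. Put
\[
\theta(\ba)=\sum_{k=1}^N(N+k)a_k,\qquad s(\ba)=\langle\bw\rangle+2q\,\theta(\ba).
\]
Then $\theta(\ba)=N+k$ holds exactly for the $k$th unit vector, and $s$ determines both $\bw$ and $\theta$. Let $R$ be the largest possible value of $s$. Define $g(s)=e_{\bw}$ if $\theta=N+k(\bw)$, and $g(s)=e_{\bw}+c_{k(\bw)}$ otherwise. Put $g=0$ at the integers that are not values of $s$. Let $M$ and $\eta$ be as in Lemma~\ref{l-table}.

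For subdivided stars take the payoff
\[
L(\bb)+\sum_kc_ka_kb_k+\sum_jg(j)t_j+M(2r-1)\,\eta(s(\ba),\bt).
\]
Its nonlinear monomials are $a_kb_k$, $ra_k$, $rw_i$ and $rt_j$, and these form a minor of a subdivided star. By Lemma~\ref{l-table}, optimizing over $r$ and $\bt$ leaves $L(\bb)+\sum_kc_ka_kb_k+g(s(\ba))$. The unit vector with index $k(\bw)$ gives the payoff of the reading game. Any other $\ba$ gives at least $L(\bb)+e_{\bw}+c_{k(\bw)}$, which is not smaller.

For sunflowers use the variables $z_k=1-b_k$ in place of $b_k$. Let $\ba'$ be the vector with components $a_kz_k$, and take the payoff
\[
L(\bb)+\sum_jg(j)t_j+M\eta(s(\ba),\bt)-2Mr\,\eta(s(\ba'),\bt).
\]
Its nonlinear monomials are $ra_kz_k$, $rw_i$ and $rt_j$, and these form a minor of a sunflower. The last two terms equal $M(1-2r)\eta(s(\ba'),\bt)+M(s(\ba)-s(\ba'))$. So optimizing over $r$ and $\bt$ leaves
\[
L(\bb)+g(s(\ba'))+M\big(s(\ba)-s(\ba')\big),
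\]
where the last term is nonnegative. Let $k=k(\bw)$. If $b_k=0$, then the minimum is $L(\bb)+e_{\bw}$, attained at the $k$th unit vector. If $b_k=1$, then $\ba'$ is never this unit vector, and the minimum is $L(\bb)+e_{\bw}+c_k$, attained at $\ba=0$.
\end{proof}

\subsection{Staircases, combs, brushes and crowns}

For the other four families we use one construction. Min gets $N$ successive opportunities to stop the game, and stopping at the $k$th one reads $u_k$. Max is forced to make exactly the opportunity $k(\bw)$ attractive.

\begin{theorem}\label{t-hard-2}
For each of the families of staircases, combs, brushes and crowns, ABPO is strongly PSPACE-hard on the minors of its members.
\end{theorem}

\begin{proof}
Take a reading game of type II for staircases and combs, and of type I for brushes and crowns. After $\bb$ and $\bw$ come rounds $k=1,\dots,N$. In round $k$, Max sets a variable $o_\omega$ for each $\omega\in\BB^d$ with $k(\omega)=k$, and then Min sets $a_k$. After the rounds Min sets $\bt$, and Max sets some \emph{final} variables. We say that Min \emph{stops at $k$} if $k$ is the first index with $a_k=0$.

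Put $B=2q^2$, $p_\omega=Bk(\omega)-\langle\omega\rangle\ge1$ and
\[
s~=~\langle\bw\rangle+\sum_\omega p_\omega o_\omega.
\]
Both $\langle\bw\rangle$ and $\sum_\omega\langle\omega\rangle o_\omega$ lie in $\{0,\dots,B-1\}$, and two codes add up to more than any single code. Hence
\begin{equation}\label{e-honest}
B\text{ divides }s\quad\Longleftrightarrow\quad o_{\bw}=1\text{ and }o_\omega=0\text{ for all }\omega\ne\bw.
\end{equation}
Let $R$ be the largest possible value of $s$, and put $c^*=\sum_k|c_k|$ and $G=1+c^*+\sum_\omega|e_\omega|$. For $0\le j\le R$ define $g(j)=2G$ if $B$ divides $j$, and $g(j)=-2G$ otherwise. Let $M=4G(R+1)$ and $\eta=\eta(s,\bt)$ be as in Lemma~\ref{l-table}. Finally, put $\kappa_k=M(R+1+Bk)$ for $k\in[N]$, and write
\[
\ell~=~2M\eta~=~\ell_0+\sum_{z\in J}\ell_zz,
\]
where $J$ is the set of all variables $w_i$, $o_\omega$ and $t_j$. The payoff is
\begin{equation}\label{e-payoff}
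L(\bb)+\sum_\omega e_\omega o_\omega+\sum_jg(j)t_j-M\eta+F.
\end{equation}
The first four terms are affine, and the polynomial $F$ depends on the family. Let $F^*$ be the maximum of $F$ over the final variables. We shall ensure the following.
\begin{itemize}
\item[(i)] If Min stops at $k$, then $F^*\ge\kappa_k+u_k(\bb)$. Equality holds if $a_{k+1}=\dots=a_N=\epsilon$, where $\epsilon\in\BB$ depends only on the family.
\item[(ii)] If Min never stops, then $|F^*-\max\{0,\ell\}|\le c^*$.
\end{itemize}

\emph{The value of the game.} Fix $\bb$ and $\bw$, and put $k^*=k(\bw)$ and $\tau=e_{\bw}+u_{k^*}(\bb)$, so that $|\tau|\le G$. Let $\Psi$ be \eqref{e-payoff} with $L(\bb)$ omitted and $F^*$ in place of $F$. We show that the rest of the game, with payoff $\Psi$, has value $\tau$.

If Min stops at $k$, then (i) gives
\begin{equation}\label{e-stop}
\Psi~\ge~\sum_\omega e_\omega o_\omega+u_k(\bb)+M(Bk-s),
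\end{equation}
because the omitted terms $\big(g(j)+M(R+1+j)\big)t_j$ are nonnegative. Min obtains equality by continuing as in (i) and setting $\bt=0$. If Min never stops, then we use $-M\eta+\max\{0,\ell\}=M|\eta|$. By (ii) and Lemma~\ref{l-table},
\begin{equation}\label{e-nostop}
\big|\min_{\bt}\Psi-g(s)\big|~\le~G.
\end{equation}

Min plays as follows. If Max sets $o_{\bw}=1$, then he stops at $k^*$ and obtains equality in \eqref{e-stop}, that is,
\[
\Psi~=~\tau+\sum_{\omega\ne\bw}(e_\omega-Mp_\omega)o_\omega~\le~\tau.
\]
If she sets $o_{\bw}=0$, then he never stops. By \eqref{e-honest} and \eqref{e-nostop} he obtains $\Psi\le-G\le\tau$.

Max sets $o_\omega=0$ for all $\omega\neq\bw$, and she sets $o_{\bw}=1$ unless Min has stopped before round $k^*$. If Min stops at $k<k^*$, then $s=\langle\bw\rangle<B$. If he stops at $k>k^*$, then $s=Bk^*$. In both cases $Bk-s\ge1$, and \eqref{e-stop} gives $\Psi\ge M-G\ge\tau$. If he stops at $k^*$, then \eqref{e-stop} reads $\Psi\ge\tau$. If he never stops, then \eqref{e-honest} and \eqref{e-nostop} give $\Psi\ge G\ge\tau$.

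So the instance has the same value as the reading game. It remains to construct $F$. Write $\pi_k=a_1\cdots a_k$, $\pi_0=a_0=1$ and $\kappa_0=0$.

\smallskip
\emph{Staircases.} There is one final variable $r$, and
\[
F~=~\sum_{k=1}^N\pi_{k-1}(\kappa_k-\kappa_{k-1}+c_kb_k)-\pi_N\kappa_N+\pi_Nr\,\ell.
\]
If Min stops at $k$, then $F=\kappa_k+u_k(\bb)$. If he never stops, then $F=u_N(\bb)+r\ell$. So (i) and (ii) hold. Each nonlinear monomial is an initial segment of $(a_1,\dots,a_N,r)$, possibly multiplied by one variable that occurs in no other nonlinear monomial. This is a minor of a larger staircase: deleting vertices $a_i$ makes several hyperedges share an initial segment, and deleting $z_i$ leaves the segment alone.

\smallskip
\emph{Combs.} Let $F_0$ arise from the previous polynomial by writing $r$ for $\pi_Nr$, and then $a_k$ for $\pi_k$. Let $\Omega$ be twice the sum of the absolute values of its coefficients, so that $|F_0|\le\Omega/2$, and put
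\[
F~=~F_0+\Omega\sum_{k=2}^Na_k(1-a_{k-1})-\Omega\,r(1-a_N).
\]
If Min never stops, then $F=u_N(\bb)+r\ell$. Suppose that he stops at $k$. If all later $a_j$ are $0$, then $r=0$ is optimal, and $F^*=\kappa_k+u_k(\bb)$. Otherwise $r=0$ gives $F\ge\Omega/2\ge\kappa_k+u_k(\bb)$, since the right hand side is a value of $F_0$. So (i) holds with $\epsilon=0$. The nonlinear monomials form the path $a_1,\dots,a_N,r$ with pendant edges, which is a minor of a comb.

\smallskip
\emph{Brushes.} There is a final variable $r_z$ for each $z\in J$, and
\[
F=\sum_{k=1}^N(1-a_k)(\kappa_k+c_kb_k)+\sum_{z\in J}r_z(\ell_zz-|\ell_z|)+\Big(\ell_0+\sum_{z\in J}|\ell_z|\Big)\pi_N\prod_{z\in J}r_z.
\]
The second sum is never positive, and it vanishes when all $r_z=0$. So if Min stops, then $F^*$ equals the first sum, whose terms are nonnegative, and (i) holds with $\epsilon=1$. If he never stops, then setting all $r_z=1$ gives $\ell$, and the best other choice gives $0$. So (ii) holds. The nonlinear monomials form a minor of a brush.

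\smallskip
\emph{Crowns.} There is one final variable $r$, and
\[
F~=~\sum_{k=1}^N\kappa_k(1-a_k)+r\sum_{k=1}^Nc_kb_k\prod_{i\ne k}a_i+\pi_Nr\,\ell.
\]
If $a_k$ is the only zero, then $F^*=\kappa_k+c_kb_k$. If there is a further zero $a_j$, then $F^*\ge\kappa_k+\kappa_j\ge\kappa_k+c_k$. If there is no zero, then $F^*=\max\{0,\ell+\sum_kc_kb_k\}$. So (i), with $\epsilon=1$, and (ii) hold. With $A=\{a_1,\dots,a_N,r\}$, the nonlinear monomials are among $(A\setminus\{a_k\})\cup\{b_k\}$, $A\cup\{z\}$ for $z\in J$, and $A$. In a larger crown, hyperedges of the last two kinds are obtained by deleting $a_i$, or both $a_i$ and $z_i$, for the additional indices $i$.

\smallskip
In all four cases the number of variables and the coefficients are polynomially bounded in the size of the reading game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
In case (a), $\sigma$ is bounded on $\KK$ by Lemma~\ref{l-star}, and Theorem~\ref{t-every-order} applies. In case (b), hardness follows by Lemma~\ref{l-star-hard}. Each member of a hard family is a minor of the next one, so there is a $k$ such that $\KK$ contains none of the six members of order $k$. Then $\rho$ is bounded on $\KK$ by Theorem~\ref{t-ramsey}, and Theorem~\ref{t-pseudo} applies. Case (c) follows by Theorems~\ref{t-hard-1} and~\ref{t-hard-2}.
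\end{proof}

\section{Applications}

The constant in Theorem~\ref{t-ramsey} is very large, but for particular classes $\sigma$ and $\rho$ are easy to bound directly. Note that Theorems~\ref{t-every-order} and~\ref{t-pseudo} do not require a minor closed class.

\subsection{Union bounded and circular interval hypergraphs}

The \emph{width} of $\cH$ is the size of its largest antichain. A hypergraph is \emph{circular interval} if its hyperedges are arcs of a cycle on $V$.

\begin{corollary}
For every constant $k\ge2$, ABPO is solvable in strongly polynomial time in each of the following cases:
\begin{itemize}
\item[(i)] $|\cH^u|\le n^k$;
\item[(ii)] $\cH$ has width at most $k$;
\item[(iii)] all hyperedges induce connected subgraphs of some graph on $V$ that has no $K_{1,k+1}$ minor. This graph need not be given.
\end{itemize}
In particular, this holds for circular interval hypergraphs.
\end{corollary}

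\begin{proof}
In case (i) we have $K(\cH)\le|\cH^u|$. In case (ii) we have $\sigma(\cH)\le k$, since the legs of a spider form an antichain. In case (iii), remove the feet of a spider from the graph, and consider the component that contains the center. Each leg contains a path from the center to its own foot that avoids the other feet. So all feet are adjacent to this component, and again $\sigma(\cH)\le k$. Now apply Theorem~\ref{t-every-order}.
\end{proof}

For fixed $k$ the condition $\sigma(\cH)\le k$ can be tested in polynomial time. We try all sets $Z$ of $k+1$ feet, and all maximal connected sets avoiding $Z$ as centers.

\subsection{Quadratic problems}

\begin{corollary}
Let $\KK$ be a minor closed class of graphs. Quadratic ABPO on $\KK$ is solvable in strongly polynomial time if $\KK$ misses a star. It is strongly PSPACE-complete if $\KK$ contains all combs or all subdivided stars. In all other cases it is PSPACE-complete and solvable in pseudo-polynomial time.
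\end{corollary}

\begin{proof}
The other four hard families have members that are not graphs, so the claim follows by Theorem~\ref{t-main}.
\end{proof}

Combs and subdivided stars are trees. Hence bounded tree-width, $\beta$-acyclicity, and $\alpha$-acyclicity with bounded rank, which all make BPO tractable (see \cite{Boros}), leave ABPO strongly PSPACE-complete.

\subsection{Bounded width with a few dense variables}

Our last example combines large stars with monomials of unbounded degree.

\begin{corollary}
Let $\cH$ be the union of a hypergraph of width at most $k$ and of a graph with a vertex cover $S$ of size at most $k$. Then $\rho(\cH)\le3k$. Hence for constant $k$ the ABPO problem on such hypergraphs is solvable in pseudo-polynomial time.
\end{corollary}

\begin{proof}
Consider a proper spider. At most $k$ of its legs belong to the first hypergraph, since the legs form an antichain. Every other leg is a pair that meets $S$. At most $k$ of these have their foot in $S$, because the feet are distinct. At most $k$ have their other vertex in $S$, because the spider is proper. The last claim follows by Theorem~\ref{t-pseudo}.
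\end{proof}

\end{document}
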